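# A Proximity Theorem with Cocircuit Size in Place of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the optimum of a separable convex integer program with constraints $A\mathbf x=\mathbf b$ can be from its optimum over the multiples of a scaling unit $s$. The classical bounds grow with the number of variables. Ahuja, Hochbaum, and Orlin obtained a bound that does not, for difference constraints with right-hand sides divisible by $s$. We identify the quantity that governs this distance. Let $\Gamma$ be the largest entry of a circuit of $A$. Let $\kappa$ be the least positive integer such that every support-minimal equation implied by the constraints has at most $\kappa+1$ variables. For every integer matrix with nonzero kernel, the worst-case $L_\infty$ distance, in units of $s$, lies between $\max\{\kappa,\Gamma\}$ and $\kappa\Gamma$. For totally unimodular matrices we determine the distance exactly, including the effect of divisibility. Without divisibility assumptions, the matrices with bounded distance are, up to row operations, exactly the multistage stochastic matrices with bounded parameters. The main tool is an extension of the widest path bound from networks to all linear spaces, proved by a fixed point argument.

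**Key Words.** Convex integer programming, Proximity, Scaling, Cocircuit, Total unimodularity, Network flow.

## 1. Introduction.

The problem studied in this paper is

$$\text{(P)}\qquad \begin{array}{ll}\text{Min} & f(\mathbf x)=\displaystyle\sum_{j=1}^n f_j(x_j)\\ \text{subject to} & A\mathbf x=\mathbf b,\\ & x_j \text{ integer},\quad j=1,\dots,n.\end{array}$$

Here $A$ is an integer matrix with nonzero kernel. Each $f_j$ is finite and convex on an interval of integers and equals $+\infty$ elsewhere, so bounds on the variables are part of the objective. For a positive integer $s$, the scaled problem (P($s$)) requires in addition that every variable be a multiple of $s$. We assume throughout that both problems have optimal solutions.

The *proximity factor* $\alpha(A)$ is the least $\alpha$ with the following property. For all $f$, $\mathbf b$, and $s$, and for every optimal solution $\mathbf x^s$ of (P($s$)), some optimal solution $\mathbf x^*$ of (P) satisfies

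$$\|\mathbf x^*-\mathbf x^s\|_\infty\le\alpha s.$$

This factor determines how many values of each variable a scaling algorithm has to retain from one phase to the next.

Ahuja et al. [AHO] use two such factors for the convex dual of the minimum cost network flow problem. Their general algorithm uses a factor equal to the number of nodes. Their *strong proximity theorem* gives the factor 1 between consecutive phases, when all constraints have the form $x_i-x_j\le c_{ij}$ and $s$ divides every $c_{ij}$.

We ask which property of a constraint system decides between these extremes. The answer is the number of variables in a minimal implied equation. In the totally unimodular case only the variables whose data do not fit the grid are counted.

1.1. *Prior Research.* Let $\Delta$ be the largest absolute value of a subdeterminant. Cook et al. [CGST] proved the proximity bound $n\Delta$ for linear objectives. Hochbaum and Shanthikumar [HS] extended it to separable convex objectives and to scaled problems. Hemmecke et al. [HKW] replaced $\Delta$ by the largest entry of a Graver basis element, and noted that circuits suffice. Eisenbrand et al. [EHKKLO] gave scaling versions of this bound.

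These proofs decompose a difference of two solutions into circuits, and pay for the number of terms. That number can be as large as the dimension of the kernel. The same factor appears in the bound on Graver bases in [S]. For linear objectives sharper results are available [CKPW], [DEPRS]. For $L^\natural$-convex and $M^\natural$-convex functions the standard bound is $n(s-1)$ [M].

Bounds independent of $n$ are known for multistage stochastic matrices, through the work of Klein [K], Cslovjecsek et al. [CEPVW], and Klein and Reuter [KR]. They rest on a lemma about common subsums of vector multisets, and they are at least doubly exponential in the number of first-stage variables. Briański et al. [BKKPS] described in matroid terms the matrices that row operations bring to multistage form.

The proximity bounds above are sufficient conditions for a small factor. We are not aware of an earlier estimate that is polynomially tight for each individual matrix.

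1.2. *The Main Contributions.* A *circuit* is a nonzero vector of minimal support in the kernel of $A$, scaled to have coprime integer entries. A *cocircuit* is defined in the same way in the row space. Let $\Gamma$ be the largest absolute value of an entry of a circuit. Let $\kappa$ be the least positive integer such that every cocircuit has at most $\kappa+1$ nonzero entries. Then $\Gamma\le\Delta$ and $\kappa\le n-\operatorname{rank}A$.

1. For every integer matrix with nonzero kernel,
$$\max\{\kappa,\Gamma\}\le\alpha(A)\le\kappa\Gamma .$$
The upper bound is thus never larger than the classical bound $(n-\operatorname{rank}A)\Gamma$, and never larger than the square of the true factor. The number $\kappa\Gamma$ also bounds the distance between continuous and integer optima, and the entries of the Graver basis.

2. For totally unimodular matrices $\alpha(A)=\kappa$, and we find the exact distance when a prescribed set of the functions fits the grid. In the dual of the network flow problem the distance at node $j$ is $(p_j+1)(s-1)$. Here $p_j$ is the largest number of edges that do not fit the grid on a path starting at $j$.

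3. Consider two-sided inequality systems with coprime entries in each row and with right-hand sides divisible by $s$. The factor 1 holds exactly when every row has the form $\pm x_i\pm x_j$ or $\pm x_i$. For every other such matrix the factor is at least 2.

4. A class of matrices has bounded $\alpha(A)$ if and only if, up to row operations, it consists of multistage matrices with bounded number of stages, stage sizes, and entries. Our bound for these matrices is singly exponential in the number of first-stage variables.

Section 2 proves the bottleneck theorem on which the general upper bound depends. Section 3 derives that bound and the lower bounds. Section 4 treats the totally unimodular case and the strong proximity theorem, and Section 5 treats multistage matrices.

1.3. *Notation.* Vectors are written in bold. We write $L$ for the real kernel of $A$ and $L^\perp$ for its row space. A nonzero vector of minimal support in a subspace is called *elementary*. A vector $\mathbf h$ *conforms* to $\mathbf d$ if $h_id_i>0$ whenever $h_i\ne0$. Every vector of a subspace is a sum of elementary vectors of that subspace that conform to it [R]. We call this a *conformal decomposition*.

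Let $\mathbf c$ be a cocircuit with support $C$, and let $j\in C$. There is a column basis $B$ of $A$ with $B\cap C=\{j\}$. For $i\in C\setminus\{j\}$, let $\mathbf g^i$ be a circuit supported in $B\cup\{i\}$. Then $g^i_i\neq0$, and orthogonality gives

$$c_i\,g^i_i+c_j\,g^i_j=0. \tag{1.1}$$

For a set $R$ of indices, let $\kappa_j(R)$ be the least positive integer such that every cocircuit $\mathbf c$ with $c_j\ne0$ has at most $\kappa_j(R)$ nonzero entries in $R\setminus\{j\}$. Thus $\kappa_j(R)\le\kappa$.

A function $f_j$ fits the grid, or is *aligned*, if the finite endpoints of its domain are multiples of $s$ and it is linear between consecutive multiples of $s$ in its domain.

## 2. A Bottleneck Theorem.

Suppose that every minimal source–sink cut of a network has at most $k$ arcs. Then every flow contains a path that can carry a $1/k$ fraction of its value, even if many more than $k$ paths are needed to decompose the flow. This follows from the bottleneck duality of Edmonds and Fulkerson [EF], by discarding the arcs whose flow is below a threshold.

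In a general linear space there is no common threshold, since the load that a circuit puts on a coordinate depends on the circuit. We show that the conclusion holds nevertheless, with the same constant. The threshold is replaced by a complementary solution of a covering system. The next lemma concerns a generalized complementarity problem in the sense of Cottle and Dantzig [CD], and we give the standard fixed point proof.

LEMMA 2.1. *Let $H$ be a finite family of nonnegative vectors in $\mathbb R^I$. For each $\mathbf h\in H$ let an index $i(\mathbf h)$ with $h_{i(\mathbf h)}>0$ be given. The polyhedron*

$$Q=\{\mathbf y\in\mathbb R^I:\ \mathbf y\ge\mathbf 0,\ \ \mathbf y\cdot\mathbf h\ge1\text{ for all }\mathbf h\in H\}$$

*has a vertex $\mathbf y$ with the following property: whenever $y_i>0$, some $\mathbf h\in H$ has $i(\mathbf h)=i$ and $\mathbf y\cdot\mathbf h=1$.*

PROOF. For $\mathbf y\ge\mathbf 0$, let $\phi_i(\mathbf y)$ be the largest of $0$ and the numbers

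$$\frac{1-\sum_{l\ne i}y_lh_l}{h_i},\qquad \mathbf h\in H,\quad i(\mathbf h)=i .$$

The map $\phi$ is continuous, nonnegative, and bounded, so it maps a sufficiently large box $[0,M]^I$ to itself. By Brouwer's theorem it has a fixed point $\mathbf y^0$. This point lies in $Q$. For each $i$ with $y^0_i>0$, it satisfies with equality the inequality of some $\mathbf h$ with $i(\mathbf h)=i$.

These equalities, together with $y_i=0$ for all $i$ with $y_i^0=0$, define a nonempty face of $Q$. The face lies in the nonnegative orthant and therefore has a vertex. Any such vertex has the required property. □

THEOREM 2.1. *Let $\mathbf d\in L$ with $d_j\ne0$, and let $R$ be a set of indices. There is an elementary vector $\mathbf h$ of $L$ that conforms to $\mathbf d$ and satisfies*

$$h_j=\frac{d_j}{\kappa_j(R)}\qquad\text{and}\qquad |h_i|\le|d_i|\quad\text{for all } i\in R .$$

PROOF. Write $k=\kappa_j(R)$. After changing signs of coordinates and scaling, we may assume that $\mathbf d\ge\mathbf 0$ and $d_j=k$. Let $S$ be the support of $\mathbf d$, and let $I=(R\cap S)\setminus\{j\}$. Let $H$ be the set of elementary vectors of $L$ that conform to $\mathbf d$ and have $h_j=1$. This set is finite and nonempty.

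Suppose that the theorem fails. Then each $\mathbf h\in H$ has an index $i(\mathbf h)\in I$ with $h_{i(\mathbf h)}>d_{i(\mathbf h)}$. Apply Lemma 2.1 to the restrictions of these vectors to $I$, and let $\mathbf y$ be the resulting vertex of $Q$. We extend vectors of $\mathbb R^I$ by zeros.

Every $\mathbf x\in L$ that conforms to $\mathbf d$ satisfies

$$\mathbf y\cdot\mathbf x\ge x_j . \tag{2.1}$$

Indeed, each term in a conformal decomposition of $\mathbf x$ is either a positive multiple of a member of $H$, or a nonnegative vector whose $j$th entry is zero.

We first bound the support of $\mathbf y$ from below. If $y_i>0$, take the vector $\mathbf h$ provided by Lemma 2.1. Then $y_id_i<y_ih_i\le\mathbf y\cdot\mathbf h=1$. By (2.1), $\mathbf y\cdot\mathbf d\ge k$. Hence $\mathbf y$ has more than $k$ nonzero entries.

We next bound the support from above. This step follows Fulkerson's treatment of blocking systems of orthogonal subspaces [F]. By (2.1) and Farkas' lemma there is a vector $\mathbf c\in L^\perp$ with

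$$c_j\le-1,\qquad c_i\le y_i\ \ (i\in I),\qquad c_i\le0\ \ (i\in S\setminus I).$$

Take a conformal decomposition of $\mathbf c$. Write the terms with nonzero $j$th entry as $\lambda_1\mathbf c^1,\dots,\lambda_q\mathbf c^q$, where $c^t_j=-1$ and $\lambda_t>0$. Then $\sum_t\lambda_t=-c_j\ge1$.

Let $\mathbf y^t$ be the positive part of $\mathbf c^t$, restricted to $I$. Since $\mathbf c^t$ is nonpositive on $S\setminus I$, every $\mathbf h\in H$ satisfies

$$0=\mathbf c^t\cdot\mathbf h\le\mathbf y^t\cdot\mathbf h-1 .$$

Thus $\mathbf y^t\in Q$. Conformity gives $\sum_t\lambda_t\mathbf y^t\le\mathbf y$, so $\mathbf y\ge\bar{\mathbf y}$ for the convex combination $\bar{\mathbf y}=\sum_t\lambda_t\mathbf y^t/\sum_t\lambda_t$.

Both $\bar{\mathbf y}$ and $2\mathbf y-\bar{\mathbf y}$ belong to $Q$. As $\mathbf y$ is a vertex, it follows that $\mathbf y=\bar{\mathbf y}$, and then that $\mathbf y=\mathbf y^1$. The support of $\mathbf y^1$ lies in $R\setminus\{j\}$ and in the support of a cocircuit through $j$. It therefore has at most $k$ elements, a contradiction. □

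## 3. A General Proximity Theorem.

3.1. *The Upper Bound.* Fix an optimal solution $\mathbf x^s$ of (P($s$)). Among the optimal solutions of (P), let $\mathbf x^*$ be one closest to $\mathbf x^s$ in the $L_1$ norm, and put $\mathbf d=\mathbf x^*-\mathbf x^s$. We use the exchange argument of [HS] and [AHO] in the following form.

LEMMA 3.1. *There is no nonzero integer vector $\mathbf g\in L$ that conforms to $\mathbf d$ and satisfies, for each $i$, one of the following conditions:*

(i) $s|g_i|\le|d_i|$;

(ii) $|g_i|=1$ *and $f_i$ is aligned.*

PROOF. Suppose that $\mathbf g$ is such a vector. Translation by $\mathbf x^s$ preserves alignment, so we may take $\mathbf x^s=\mathbf 0$. We claim that for every $i$,

$$\frac{f_i(sg_i)-f_i(0)}{s}\le f_i(d_i)-f_i(d_i-g_i), \tag{3.1}$$

with all four values finite. This is trivial for $g_i=0$, and by symmetry we may assume that $g_i>0$.

In case (i), all arguments lie in $[0,d_i]$. By convexity the average slope of $f_i$ on $[0,sg_i]$ is at most its average slope on $[d_i-g_i,d_i]$, which is (3.1).

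In case (ii), the domain of $f_i$ contains $0$ and $d_i\ge1$. By alignment it contains $s$, and the left side of (3.1) equals $f_i(1)-f_i(0)$. Convexity again gives (3.1).

Summing (3.1) and using the optimality of $\mathbf x^s$, we obtain $f(\mathbf d-\mathbf g)\le f(\mathbf d)$. So $\mathbf d-\mathbf g$ is an optimal solution closer to $\mathbf x^s$, a contradiction. □

THEOREM 3.1. *Let $R$ be a set of indices such that, for every $i\notin R$, the function $f_i$ is aligned and all circuits $\mathbf g$ have $|g_i|\le1$. Then for every $j$,*

$$|x^*_j-x^s_j|\le\kappa_j(R)\,(s\Gamma-1).$$

*In particular, taking $R=\{1,\dots,n\}$ gives $\|\mathbf x^*-\mathbf x^s\|_\infty\le\kappa(s\Gamma-1)$ with no further assumptions.*

PROOF. Suppose that $|d_j|>\kappa_j(R)(s\Gamma-1)$. Write the vector of Theorem 2.1 as $\mathbf h=\lambda\mathbf g$, where $\mathbf g$ is a circuit and $\lambda>0$. Since $|h_j|>s\Gamma-1$ and $|g_j|\le\Gamma$, we have $\lambda>s-1/\Gamma$. For $i\in R$ with $g_i\ne0$,

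$$|d_i|\ge\lambda|g_i|>s|g_i|-1 .$$

As $d_i$ is an integer, condition (i) of Lemma 3.1 holds. It also holds whenever $g_i=0$. All remaining indices satisfy condition (ii). This contradicts the lemma. □

The *Graver basis* of $A$ consists of the nonzero integer vectors of $L$ that are not sums of two nonzero integer vectors of $L$ conforming to them.

COROLLARY 3.1. (a) *The entries of every Graver basis element are at most $\kappa\Gamma$ in absolute value.*

(b) *Suppose that the $f_j$ are convex on real intervals, and that $\hat{\mathbf x}$ is optimal for the continuous relaxation of* (P). *Then some optimal solution $\mathbf z$ of* (P) *satisfies $\|\mathbf z-\hat{\mathbf x}\|_\infty\le\kappa\Gamma$.*

PROOF. Let $\mathbf v\in L$ with $\|\mathbf v\|_\infty>\kappa\Gamma$. Theorem 2.1, with $R=\{1,\dots,n\}$, gives a circuit $\mathbf g$ conforming to $\mathbf v$ and a number $\lambda>1$ with $\lambda|g_i|\le|v_i|$ for all $i$. Both $\mathbf g$ and $\mathbf v-\mathbf g$ are then nonzero and conform to $\mathbf v$. This proves (a).

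For (b), let $\mathbf z$ be an optimal solution closest to $\hat{\mathbf x}$ in the $L_1$ norm. If the bound fails, take $\mathbf v=\mathbf z-\hat{\mathbf x}$. Convexity in each coordinate gives

$$f(\hat{\mathbf x}+\mathbf g)+f(\mathbf z-\mathbf g)\le f(\hat{\mathbf x})+f(\mathbf z).$$

Hence $\mathbf z-\mathbf g$ is a closer optimal solution, a contradiction. □

REMARK 3.1. The condition on circuits in Theorem 3.1 cannot be dropped. Maximize $x_q$ subject to $x_0=0$, $y_i=2x_i-2x_{i-1}$, and $0\le y_i\le2$ for $i=1,\dots,q$. For $s=2$ all functions are aligned and $\Gamma=2$. Nevertheless $x^s_q=0$ and $x^*_q=q$.

3.2. *The Lower Bound.* Each circuit and each cocircuit yields an instance.

LEMMA 3.2. *There are instances on the matrix $A$, with unique optimal solutions $\mathbf x^s$ and $\mathbf x^*$, of the following two kinds.*

(a) *Let $\mathbf g$ be a circuit with $g_j\neq 0$. For every $s$ there is an instance in which all functions other than $f_j$ are aligned and $|x_j^*-x_j^s|=(s-1)|g_j|$.*

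(b) *Let $\mathbf c$ be a cocircuit with support $C$, let $j\in C$, and let $T\subseteq C\setminus\{j\}$. For infinitely many $s$, and for all $s$ if $\Gamma=1$, there is an instance in which all $f_i$ with $i\notin T$ are aligned and*

$$|x_j^*-x_j^s|=(s-1)\sum_{i\in T}\frac{|c_i|}{|c_j|}.$$

PROOF. In both cases take $\mathbf b=\mathbf 0$.

(a) Fix the variables outside the support of $\mathbf g$ at zero. Confine $x_j$ between $0$ and $(s-1)g_j$, with cost $|x_j-(s-1)g_j|$. Leave the other variables free and without cost. The feasible integer points are $t\mathbf g$ for $t=0,\dots,s-1$. Since the entries of $\mathbf g$ are coprime, only $\mathbf 0$ is feasible for (P($s$)). The optimum of (P) is $(s-1)\mathbf g$.

(b) Take $B$ and $\mathbf g^i$ as in (1.1), with signs chosen so that $g^i_j>0$. Let $s-1$ be divisible by $g^i_i$ for all $i\in T$, and define the integer vector

$$\mathbf v=(s-1)\sum_{i\in T}\frac{\mathbf g^i}{|g^i_i|}.$$

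For $i\in T$ we have $|v_i|=s-1$. Confine $x_i$ between $0$ and $v_i$, with cost $|x_i-v_i|$. Fix the other variables outside $B$ at zero, and leave those in $B$ free and without cost.

A vector of $L$ is determined by its entries outside $B$. Hence $\mathbf 0$ is the only feasible solution of (P($s$)), and $\mathbf v$ is the only optimal solution of (P). The value of $v_j$ follows from (1.1). □

THEOREM 3.2. *Every integer matrix with nonzero kernel satisfies*

$$\max\{\kappa,\Gamma\}\le\alpha(A)\le\kappa\Gamma .$$

PROOF. The upper bound follows from Theorem 3.1. Letting $s$ grow in Lemma 3.2(a) gives $\alpha(A)\ge\Gamma\ge1$. If $\kappa>1$, take a cocircuit whose support $C$ has $\kappa+1$ elements, and choose $j\in C$ with $|c_j|$ smallest. Lemma 3.2(b) with $T=C\setminus\{j\}$ gives $\alpha(A)\ge\kappa$. □

EXAMPLE. For positive integers $a$ and $k$, the single equation $x_0=a(x_1+\dots+x_k)$ has $\kappa=k$ and $\Gamma=a$. Lemma 3.2(b) with $j=0$ shows that its proximity factor is $ka$. The upper bound is therefore attained for every pair of parameter values.

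## 4. The Scope of the Strong Proximity Theorem.

4.1. *Totally Unimodular Constraints.* A totally unimodular matrix has $\Gamma=1$, so $\alpha(A)=\kappa$. The bounds also meet when only some of the functions may be unaligned.

THEOREM 4.1. *Let $A$ be totally unimodular, let $R$ be a set of indices, and let $j\in R$ be such that $x_j$ is not determined by $A\mathbf x=\mathbf b$. Fix $s$, and consider the instances in which $f_i$ is aligned for all $i\notin R$. The best possible bound on $|x^*_j-x^s_j|$ over these instances is*

$$\kappa_j(R)\,(s-1).$$

PROOF. The bound is valid by Theorem 3.1. All entries of circuits and cocircuits are $0$ or $\pm1$. If $\kappa_j(R)=1$, apply Lemma 3.2(a) to a circuit through $j$, which exists because $x_j$ is not determined. Otherwise apply Lemma 3.2(b) to a cocircuit that attains $\kappa_j(R)$, with $T=(C\cap R)\setminus\{j\}$. □

4.2. *The Dual of Minimum Cost Network Flow.* The convex problem of [AHO] has costs $w_j(x_j)$ on the nodes. Its constraints are $x_i-x_j\le c_{ij}$ or $x_i-x_j\le c_{ij}+z_{ij}$, where $z_{ij}$ is bounded and has convex cost $e_{ij}(z_{ij})$.

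We minimize over each $z_{ij}$, collect the constraints on each pair of nodes, and include the bounds on $x_j$ in $w_j$. This gives a problem on an undirected graph $G=(V,E)$ with convex functions $F_{ij}$:

$$\text{(Dual)}\qquad\begin{array}{ll}\text{Min}&\displaystyle\sum_{j\in V}w_j(x_j)+\sum_{ij\in E}F_{ij}(y_{ij})\\ \text{subject to}&x_i-x_j-y_{ij}=0\quad\text{for } ij\in E,\\ &\mathbf x,\mathbf y\text{ integer}.\end{array}$$

The function $F_{ij}$ is aligned if the right-hand sides, the bounds on the $z$ variables, and the breakpoints of their costs are multiples of $s$. Let $E'$ be a set of edges that includes all those whose function is not aligned. Let $p_j$ be the largest number of edges of $E'$ on a simple path of $G$ that starts at $j$.

COROLLARY 4.1. *For every scaled optimum $\mathbf x^s$ of* (Dual) *there is an optimum $\mathbf x^*$ with*

$$|x_j^*-x^s_j|\le(p_j+1)(s-1)\qquad\text{for all } j\in V.$$

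*The bound is best possible for every $G$, $E'$, $j$, and $s$.*

PROOF. The constraint matrix is totally unimodular. Add a root joined to every node, and associate $x_j$ with the root edge of $j$. The row space is then the space of circulations of the enlarged graph, so the cocircuits correspond to its cycles.

Let $R$ consist of $E'$ and all root edges. A cycle through the root edge of $j$ consists of that edge, a path of $G$ starting at $j$, and exactly one other root edge. Thus $\kappa_j(R)=p_j+1$, and this also holds if $j$ is isolated. The result follows from Theorems 3.1 and 4.1. □

The strong proximity theorem is the case $E'=\emptyset$. It holds because a cycle passes through the root at most once. Measured in units of $s/2$, the corollary also improves the distance between consecutive phases from the value $s$ in [AHO] to $s/2$. At the other extreme $p_j+1\le|V|$, which recovers the factor equal to the number of nodes.

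REMARK 4.1. Suppose that $\mathbf x=\mathbf 0$ is feasible and that the range of each $x_j$ is at most $U$. Suppose also that a number $p$ is known such that, on every simple path, all but at most $p$ edges are aligned for every $s$. Order constraints and absolute difference costs give edges of this aligned kind.

Start with a power of two $s>U$, for which $\mathbf x^s=\mathbf 0$, and halve $s$ repeatedly. By Corollary 4.1, each phase needs only $2p+3$ values per variable. The reduction in Section 2 of [AHO] solves a phase by one minimum cut on $O((p+1)|V|)$ nodes, in place of the $O(|V|^2)$ nodes used there for the general problem.

4.3. *Inequality Systems with Factor One.* We now find all the inequality systems for which the conclusion of the strong proximity theorem holds. They need not be totally unimodular. A related persistency property for linear objectives is due to Kimura and Nakashima [KN].

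THEOREM 4.2. *Let $M$ be an integer matrix in which the entries of each row have greatest common divisor $1$. Consider separable convex minimization over the integer solutions of $\mathbf c'\le M\mathbf x\le\mathbf c$, where the entries of $\mathbf c'$ and $\mathbf c$ are infinite or multiples of $s$.*

*If every row of $M$ has at most two nonzero entries, each equal to $\pm1$, then every scaled optimum is within $L_\infty$ distance $s-1$ of an optimum. Otherwise no bound $\alpha s$ with $\alpha<2$ is valid for all $s$ and all these instances.*

PROOF. For the first statement, add variables $\mathbf y=M\mathbf x$. Their bounds define aligned functions. Choose the closest optimum as in Section 3.1, and let $\mathbf d$ be the $\mathbf x$-part of the difference. Suppose that $\delta=\|\mathbf d\|_\infty\ge s$. As in [AHO], let $g_i$ be the sign of $d_i$ if $|d_i|=\delta$, and let $g_i=0$ otherwise.

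Let $\boldsymbol\mu$ be a row of $M$. If $\boldsymbol\mu\cdot\mathbf g=1$, then $\boldsymbol\mu\cdot\mathbf d\ge1$. If $\boldsymbol\mu\cdot\mathbf g=2$, then $\boldsymbol\mu\cdot\mathbf d=2\delta\ge2s$. The negative cases are symmetric. Hence $(\mathbf g,M\mathbf g)$ contradicts Lemma 3.1.

For the second statement, take a row $\boldsymbol\mu$ not of the stated form. Impose $\boldsymbol\mu\cdot\mathbf x=0$ and make all other right-hand sides infinite. If $\boldsymbol\mu$ has at least three nonzero entries, this equation has $\kappa\ge2$. Otherwise $\boldsymbol\mu$ has two coprime nonzero entries, not both $\pm1$, and then $\Gamma\ge2$. Theorem 3.2 applies in both cases. □

## 5. A Characterization of Bounded Proximity.

We return to (P), with no alignment assumed. A matrix is a *$t$-stage matrix with sizes* $n_1,\dots,n_t$ if its columns can be placed at the nodes of a rooted tree with $t$ levels so that:

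1. a node at level $l$ holds at most $n_l$ columns, the root being at level 1;
2. the support of every row lies on a path starting at the root.

We take $t\ge2$ and $n_l\ge1$.

The *components* of $A$ are those of its column matroid. They form the finest partition of the columns along which the row space splits as a direct sum. The *deletion-depth* $\mathrm{dd}(A)$ is $0$ if there are no columns. If there are several components, it is the largest deletion-depth of a component. If there is one component, it is one plus the least deletion-depth obtainable by deleting a column.

We use the following theorem of DeVos et al. [DKO], stated there in dual form, whose upper bound rests on a result of Seymour. If $k$ is the largest support size of a cocircuit, with $k=1$ when there is none, then

$$\log_2k\le\mathrm{dd}(A)\le k(k+1)/2. \tag{5.1}$$

A rooted forest whose nodes are the columns *fits* a set of vectors if the support of each vector lies on a path starting at a root. Its *height* is the largest number of nodes on such a path. The next lemma is essentially in [BKKPS]. We include the proof because we need a basis consisting of cocircuits.

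LEMMA 5.1. (a) *If a forest of height $h$ fits the rows of $A$, then $\mathrm{dd}(A)\le h$.*

(b) *Some forest of height at most $\mathrm{dd}(A)$ fits a basis of the row space that consists of cocircuits.*

PROOF. We use induction on the number of columns, allowing a zero kernel. One column is trivial. A forest that fits the rows of $A$ induces, through its ancestor relation, a forest that fits the rows of any column submatrix. Both statements therefore reduce to the case of one component with at least two columns.

In (a), the forest must then be a single tree. Delete its root and apply induction.

In (b), delete a column $e$ that attains the deletion-depth. The unit vector of $e$ is not in the row space, since $e$ would otherwise be a component. Dropping coordinate $e$ is thus a bijection between the two row spaces, and preimages of elementary vectors are elementary. Lift the basis given by induction, rescale it to coprime integers, and place $e$ above all roots of its forest. □

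THEOREM 5.1. (a) *Let $A$ be a $t$-stage matrix with sizes $n_1,\dots,n_t$ and with entries at most $a\ge1$ in absolute value. Define*

$$a_t=a,\qquad a_{l-1}=\big((n_l+1)a_l\big)^{n_l+1}\quad\text{for } l=t,\dots,1 .$$

*Then $\alpha(A)\le\kappa\Gamma\le9^{a_1}a_0^{7}$.*

(b) *If $\alpha(A)\le\alpha$, then $A$ has the same kernel as an integer $t$-stage matrix with all sizes equal to $1$, with $t\le1+(\alpha+1)(\alpha+2)/2$, and with entries at most $\alpha^\alpha$ in absolute value.*

PROOF. (a) Since $a_{l-1}\ge4a_l^2$, we have

$$a_0a_1\cdots a_{t-1}\le a_0^2,\qquad a_1+\dots+a_{t-1}\le2a_1 .$$

Arranging the columns of each node in a chain gives a forest of height at most $n_1+\dots+n_t$ that fits the rows. By Lemma 5.1(a) and (5.1),

$$\kappa\le2^{n_1+\dots+n_t}\le a_0\cdots a_{t-1}\le a_0^2 .$$

To bound $\Gamma$, take a circuit $\mathbf g$ and delete the columns outside its support. The kernel is now one-dimensional. We eliminate variables from the leaves upward.

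At a node $v$ of level $l$, consider the current rows whose deepest nonzero entry is at $v$. By induction their entries are at most $a_l$ in absolute value. Choose a largest nonsingular submatrix $D_v$ in these rows and the columns of $v$, with determinant 1 if it is empty. Keep the rows of $D_v$. Use them to eliminate the columns of $D_v$ from the other rows under consideration, and multiply the resulting rows by $\det D_v$.

By the maximality of $D_v$, the new rows vanish on all columns of $v$, so they are supported on its proper ancestors. Their entries are subdeterminants of order at most $n_l+1$, and hence are integers of absolute value at most $a_{l-1}$. This maintains the induction.

The rows kept form a basis of the row space, so exactly one column $u$ belongs to no $D_v$. Let $\mathbf x$ be the kernel vector with $x_u=1$. By Cramer's rule, every other variable at a node $v$ of level $l$ is an integer combination of $x_u$ and the variables at proper ancestors of $v$, divided by $\det D_v$. The coefficients and the denominator are at most $a_{l-1}$ in absolute value. Induction along a path from the root gives

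$$\|\mathbf x\|_\infty\le\prod_{l=1}^t(1+n_la_{l-1})\le(a_0\cdots a_{t-1})^2\le a_0^4 .$$

The same induction shows that $N\mathbf x$ is integral for

$$N=|\det D_{\rm root}|\prod_{l=1}^{t-1}\operatorname{lcm}(1,\dots,a_l).$$

Since $\operatorname{lcm}(1,\dots,q)\le3^q$ [H], we have $N\le a_0\,9^{a_1}$. The vector $N\mathbf x$ is a nonzero integer multiple of $\mathbf g$. Hence $\Gamma\le9^{a_1}a_0^5$, and (a) follows from Theorem 3.2.

(b) By Theorem 3.2, $\kappa\le\alpha$ and $\Gamma\le\alpha$. By (5.1) and Lemma 5.1(b), a forest of height at most $(\alpha+1)(\alpha+2)/2$ fits a basis of cocircuits. Take these as the rows of the new matrix, and add an empty root to the forest.

It remains to bound the entries of a cocircuit $\mathbf c$. Fix $j$ in its support. By (1.1), $c_i/c_j=-g^i_j/g^i_i$ for each of the at most $\kappa$ other indices $i$ in the support. The multiple of $\mathbf c$ whose $j$th entry is $\prod_i g^i_i$ is therefore integral, with entries at most $\Gamma^\kappa$ in absolute value. Since the entries of $\mathbf c$ are coprime, $\|\mathbf c\|_\infty\le\Gamma^\kappa\le\alpha^\alpha$. □

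REMARK 5.1. The number $a_1$ does not depend on $n_1$. For two stages, part (a) gives

$$\kappa\Gamma\le 9^{((n_2+1)a)^{n_2+1}}\,(2n_1n_2a)^{O(n_1n_2)} .$$

By Corollary 3.1, this also bounds the Graver basis and the distance between continuous and integer optima. It is singly exponential in $n_1$, whereas the corresponding bounds of [K], [CEPVW], and [KR] are doubly exponential.
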